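# Subjective Annotation Studies with Large Workloads: Efficiency Bounds and Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how precisely a subjective measurement can be estimated when $n$ annotators supply $B=nK$ labels and the average workload $K$ is large. Responses lie on a finite scale, and annotator heterogeneity is unobserved and unrestricted. Documents are drawn from an unlimited corpus and are distinguished in advance only by finitely many strata. For weighted averages of mean or pairwise measurements, and for every $K$, no design and estimator have local asymptotic minimax mean squared error below $(K\tau+V^\star)/B$. Here $K\tau$ is the cost of annotator reuse, and $V^\star$ comes from a design problem for a single document. A data-driven adaptive study with unequal workloads attains this bound up to $o(1)/B$ as first $n$ and then $K$ tend to infinity. We derive a second bound for assignments made in advance, with a fixed depth and budget share in each stratum. Under a random assignment with equal workloads, an exactly unbiased estimator comes within $O(K^{-1/2})/B$ of it as $n\to\infty$, uniformly over models whose response probabilities are bounded away from zero. For that assignment with two labels per document, the order $K^{-1/2}$ is best possible. Under efficient estimation, raising coverage before depth can lose an arbitrarily large factor in variance.

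# 1 Introduction

Many variables that economists extract from text, such as tone, slant, and toxicity, have no verifiable true value. Jiang (2026) defines them through the responses of a reference population and develops inference for studies in which each annotator labels several documents. That paper uses the prediction-assisted estimator familiar from survey sampling and from Angelopoulos et al. (2023), and it matches annotators to documents uniformly at random. Within this class, annotator reuse adds a fixed term to the variance, and the budget should raise a document's sampling probability before its number of labels.

This leaves open how much precision a given number of annotators and labels can deliver. Reuse matters for that question because it reveals how each annotator responds. Suppose readers fall into two camps that react to documents in opposite ways. A pair of readers from different camps then measures a document's mean far more accurately than a pair from the same camp. A researcher who knew the camps could form such pairs, or give them more weight when they arise by chance. In practice the camps are unobserved, and heterogeneity need not take such a simple form.

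We show that, with large workloads, unobserved annotator types are asymptotically as useful as observed ones, whatever form the heterogeneity takes. We assume a finite response scale, an unlimited corpus, and finitely many document strata, through which observed characteristics and machine predictions enter. With $n$ annotators and $B=nK$ labels, the best local asymptotic minimax mean squared error over all adaptive designs and all estimators is

$$\frac{K\tau+V^\star+o(1)}{B},$$

where $n\to\infty$ first and the $o(1)$ term vanishes as $K\to\infty$. The constant $\tau$ is the overlap constant of Jiang (2026). The constant $V^\star$ combines, by Neyman allocation, the smallest products of cost and variance for measuring one document without bias. The lower bound holds for every $K$ and places no limit on annotation depth. One data-driven study, which uses unequal workloads, attains the limit in every model.

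We then consider assignments made before any label is seen, with a common depth in each stratum. Efficient estimation here depends on the joint response distribution of every team of annotators. In a large study almost no team ever meets, so these distributions might appear impossible to learn without a model. They are, however, all marginals of one distribution over response patterns, and this alone makes them learnable. Under a random assignment with equal workloads, we construct an exactly unbiased estimator whose normalized variance exceeds the corresponding bound by $O(K^{-1/2})$ as $n\to\infty$. The constant is uniform over models with response probabilities bounded away from zero, at fixed budget shares. At depth two, no estimator improves this order under that assignment.

These results change the design advice. For a corpus mean at depth two or more, the usual estimator reaches our bound exactly when annotator and document effects are additive. Moreover, for any minimum depth there are populations in which, at large workloads, doubling that depth lowers the attainable variance by an arbitrarily large factor.

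The closest earlier work treats annotator characteristics as observed or imposes a model for them. Mehrotra et al. (2026) direct labels using observed demographics, in the spirit of active inference (Zrnic and Candès, 2024). Ok et al. (2016) obtain optimality results for recovering true labels under a parametric model of worker reliability. With observed types, our problem under random assignment would be one of nonmonotone missing data or clustered regression, and our projection formula is of the kind found in Robins et al. (1994), Wang et al. (2005), and Berrett (2024). The lower bound builds on the duality of Elfving (1952) and on the reduction of adaptive sampling to single items in Lee and Valiant (2021). See also Armstrong (2022) on efficiency bounds for adaptive experiments. The learning step adapts max-norm completion (Srebro and Shraibman, 2005; Ghadermarzy et al., 2019). Our contribution is to obtain matching bounds for crossed annotation studies when the types are neither observed nor modeled.

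We do not determine the exact bound at a fixed workload, and our constants are not optimized. When $\tau>0$ is fixed and $K$ is very large, the term $K\tau$ dominates. The remaining term is the one that design can change, and it often matters most. In the application of Jiang (2026), reuse accounts for under 3% of the estimated variance of each inflation coefficient.

Section 2 presents the model, and Section 3 gives the lower bounds. Section 4 develops estimation and inference under random assignment. Section 5 studies the choice of annotators and depths. Section 6 concludes. Proofs are in the appendix.

# 2 Model

## 2.1 Annotation outcomes

Documents take values in a standard Borel space. We identify an annotator's type $\theta$ with the annotator's response rule: $\theta(y\mid w)$ is the probability of giving response $y$ to document $w$. Rules that agree on almost every document are identified, so types lie in a separable $L^1$ space.

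**(M1) Reference-population responses.** Annotator types are i.i.d. and independent of the documents. Given types and documents, responses are independent across annotator–document pairs and do not depend on the design. Each pair yields at most one response.

**(M2) Finite scale.** Responses lie in a finite set $\mathcal Y$.

**(M3) Stratified corpus.** There are $H<\infty$ strata, and the researcher can draw any number of independent documents from each. The researcher observes each document's stratum and the labels collected, including who supplied them. Nothing else about documents or annotators is used.

Assumption **(M1)** restates the response model of Jiang (2026). Assumption **(M3)** idealizes that paper's sparse regime, in which the corpus is much larger than the budget. Strata can be formed from document characteristics and binned machine predictions. A *model* $P$ consists of a document distribution for each stratum and a distribution of types.

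## 2.2 Target parameters

Fix a symmetric function $\ell:\mathcal Y^r\to[-1,1]$ and nonzero weights $a_1,\dots,a_H$. Let $Y_1,\dots,Y_r$ be the responses of independent annotators to one random document $W$, and let $\mathbb E_x$ denote expectation within stratum $x$. The target is

$$\Phi=\sum_{x=1}^H a_x\Phi_x,\qquad \Phi_x=\mathbb E_x[\ell(Y_1,\dots,Y_r)].$$

The case $r=1$ covers corpus means and contrasts. The case $r=2$ covers response variance, disagreement, and squared means. Define

$$\psi(\theta)=r\sum_x a_x\big\{\mathbb E_x[\ell(Y_1,\dots,Y_r)\mid\theta_1=\theta]-\Phi_x\big\},\qquad \tau=\mathbb E[\psi(\theta)^2].$$

For $r=1$, this is the overlap constant of Jiang (2026).

## 2.3 Studies and their precision

A *study* recruits a panel of $n$ annotators, collects at most $B=nK$ labels, and reports an estimate $\widehat\Phi$. Each request may depend on all earlier labels and on independent randomization. A study is *exogenous* if its requests do not depend on the labels.

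We say that $P'$ is within $\delta$ of $P$ if their annotators can be coupled, and independently their documents, so that in every stratum the expected total variation distance between $\theta(\cdot\mid W)$ and $\theta'(\cdot\mid W')$ is at most $\delta$. For a sequence of studies with fixed $K$, the *local risk* is

$$\mathcal R(P)=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{P'\text{ within }\delta\text{ of }P}B\,\mathbb E_{P'}\big[\{\widehat\Phi-\Phi(P')\}^2\big].$$

# 3 Efficiency bounds

## 3.1 A design problem for one document

A *grouping* is a measurable partition of the types into finitely many groups $c=1,\dots,d$ with shares $p_c>0$. A document's *profile* is $u=(u_1,\dots,u_d)$, where $u_c$ is its response distribution in group $c$. Let $\mathbb U$ be the set of all possible profiles, a product of simplices. The measurement of a document with profile $u$ is the polynomial

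$$f_p(u)=\sum_{y\in\mathcal Y^r}\ell(y)\prod_{k=1}^r\sum_c p_cu_c(y_k).$$

A *rule* repeatedly names a group and receives the response of a new random member of that group. It may adapt to earlier responses and may randomize. It stops after $T\ge1$ responses and reports a number $Z$, where $T$ and $Z$ are bounded. The rule is *unbiased* if $\mathbb E_u[Z]=f_p(u)$ for every $u\in\mathbb U$. Define

$$V_x^\star=\inf\ \mathbb E_x[T]\operatorname{Var}_x(Z),\qquad V^\star=\Big(\sum_x|a_x|\sqrt{V_x^\star}\Big)^2,$$

where the infimum is over groupings and unbiased rules.

A *random-team rule* of depth $m\ge r$ names $m$ groups independently with probabilities $p_c$. Let $V_{x,m}$ be the same infimum restricted to these rules. With one stratum we write $V_m$.

## 3.2 Lower bounds

**Theorem 1** (Efficiency bounds)**.** *Suppose **(M1)**–**(M3)** hold, and fix $K$ and $P$.*

*(a) Every sequence of studies satisfies*

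$$\mathcal R(P)\ge K\tau+V^\star.$$

*(b) Suppose the studies are exogenous, spend $nK_x>0$ labels on stratum $x$ with $\sum_xK_x=K$, and give $m_x\ge r$ labels to each document sampled from that stratum. Then*

$$\mathcal R(P)\ge K\tau+\sum_x\frac K{K_x}a_x^2V_{x,m_x}.$$

The bounds are defined through unbiased rules that handle one document at a time. They nevertheless apply to biased estimators, and part (a) applies to studies that move between documents or label some of them arbitrarily often. Given its sample sizes, the design of Jiang (2026) falls under part (b) when its choices are constant within strata.

# 4 Estimation and inference under random assignment

## 4.1 Annotator allocation

**(D1) Random teams.** For each stratum $x$, let $n\ge2m_x$ be a multiple of $m_x$, and divide the panel into $m_x$ equal pools. In each of $K_x$ rounds, shuffle the pools independently and form $n/m_x$ teams with one member from each pool. Each team labels a new document from stratum $x$.

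Every annotator labels exactly $K=\sum_xK_x$ documents. Each round is a Latin hypercube sample of teams (McKay et al., 1979).

## 4.2 The estimator

Fix a stratum and write $m=m_x$. Let $\bar\ell(y_1,\dots,y_m)$ be the average of $\ell$ over subsets of $r$ responses. Given annotator distributions $P_1,\dots,P_m$, let $R$ be the distribution under which $\theta_k\sim P_k$, each $y_k$ is uniform on $\mathcal Y$, and all $2m$ variables are independent. Define commuting orthogonal projections on $L^2(R)$ by

$$\Pi_kZ=Z-\mathbb E_{y_k}Z+\mathbb E_{\theta_k,y_k}Z,\qquad \Pi=\Pi_1\cdots\Pi_m,$$

where subscripts indicate the variables averaged out.

For a fixed document $w$, a team and its responses have density $\prod_k|\mathcal Y|\,\theta_k(y_k\mid w)$ relative to $R$. This density is unchanged by $\Pi$. Hence

$$\Pi Z=\bar\ell\quad\Longrightarrow\quad\mathbb E[Z\mid W]=\mathbb E[\bar\ell\mid W].\tag{4.1}$$

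For a weight function $\omega$ bounded above and away from zero, let

$$Z[\omega]=\arg\min\{\mathbb E_R[\omega Z^2]:\Pi Z=\bar\ell\}.\tag{4.2}$$

The ideal weight is the team response density

$$q=|\mathcal Y|^m\,\mathbb E_x\Big[\prod_k\theta_k(y_k\mid W)\Big],$$

where only $W$ is averaged out. Fix a floor $\epsilon\in(0,1)$. With every $P_k$ equal to the reference population, define

$$V_{x,m}^\epsilon=m\big\{\mathbb E_R\big[(q\vee\epsilon)\,Z[q\vee\epsilon]^2\big]-\Phi_x^2\big\}.$$

**Lemma 1** (Projection formula)**.** *Under **(M1)**–**(M3)**, $V_{x,m}$ is the infimum of $m\operatorname{Var}_x(Z)$ over bounded $Z$ with $\Pi Z=\bar\ell$. Moreover, $V_{x,m}^\epsilon\downarrow V_{x,m}$ as $\epsilon\downarrow0$, and $V_{x,m}^\epsilon=V_{x,m}$ if $q\ge\epsilon$.*

The condition $q\ge\epsilon$ holds when all response probabilities are at least $\epsilon^{1/m}/|\mathcal Y|$.

For estimation, take $P_k$ to be uniform on the identities in pool $k$, and write $R_n$ and $\Pi_n$ for the resulting objects. Both are known. A response pattern $\mathbf y\in\mathcal Y^n$ specifies one response for each panel member and has team density

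$$q_{\mathbf y}(i_1,y_1,\dots,i_m,y_m)=|\mathcal Y|^m\mathbf 1\{\mathbf y_{i_k}=y_k\text{ for all }k\}.$$

Given the panel, $q$ belongs to the convex hull $\mathcal Q$ of these densities.

Set $\widehat q_0=1$. After $t\ge1$ rounds, let $\mathbb P_t$ denote the average over the teams and responses observed so far, and choose

$$\widehat q_t\in\arg\min_{q'\in\mathcal Q}\big\{\mathbb E_{R_n}[q'^2]-2\,\mathbb P_tq'\big\}.\tag{4.3}$$

Evaluate $Z[\widehat q_{t-1}\vee\epsilon]$, computed under $R_n$, on each document of round $t$. Let $\widehat\Phi_x$ be the average over all documents in the stratum, and put $\widehat\Phi=\sum_xa_x\widehat\Phi_x$. All of this can be computed after data collection.

## 4.3 Unbiasedness and efficiency

**Theorem 2** (Attaining the bound under random assignment)**.** *Suppose **(M1)**–**(M3)** and **(D1)** hold. Then $\mathbb E[\widehat\Phi]=\Phi$ and*

$$B\operatorname{Var}(\widehat\Phi)\le K\tau+\sum_x\frac K{K_x}a_x^2\Big\{V_{x,m_x}^\epsilon+\frac C{\sqrt{K_x}}+\frac C{\sqrt n}\Big\}+\frac{CK}n\mathbf 1\{r\ge2\},$$

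*where $C$ depends only on $|\mathcal Y|$, $\epsilon$, the depths, and the weights $a_x$. Moreover,*

$$\mathcal R(P)\le K\tau+\sum_x\frac K{K_x}a_x^2\Big\{V_{x,m_x}^\epsilon+\frac C{\sqrt{K_x}}\Big\}.\tag{4.4}$$

The constant does not depend on the model. The set $\mathcal Q$ is generated by $|\mathcal Y|^n$ densities, while $t$ rounds supply $nt/m$ documents. The logarithm of the first number divided by the second is of order $1/t$, whatever the panel size.

At depth two, $\mathcal Q$ may be replaced by the set of arrays $|\mathcal Y|^2\langle b_{i,y},b_{i',y'}\rangle$ formed from vectors of norm at most one. Theorem 2 still holds. Problem (4.3) is then a semidefinite program and (4.2) is a linear system, both of polynomial size.

The remainder in (4.4) reflects a real cost of learning. At depth two, view annotators as vertices and documents as edges. Call a sequence of allocations *locally tree-like* if, for every fixed radius, the share of edges whose neighborhood contains a cycle tends to zero in probability. For fixed $K$, this standard property holds for **(D1)** and for the uniform allocation of Jiang (2026).

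**Theorem 3** (Sharpness of the remainder)**.** *Consider the mean response with $\mathcal Y=\{-1,1\}$ and one stratum. For every integer $K\ge1$ there is a model $P$, with all response probabilities at least $1/4$, such that*

$$\mathcal R(P)\ge K\tau+V_2+\frac1{33\sqrt K}$$

*for every estimator and every exogenous, locally tree-like allocation with depth two and workloads equal to $K$.*

## 4.4 Feasible inference

Independent replication gives a standard error that accounts for both reuse and learning, as in Ibragimov and Müller (2010).

**Corollary 1** (Feasible inference)**.** *Maintain **(M1)**–**(M3)** and fix the $K_x$, the $m_x$, and $\epsilon$. Split the annotators into $N$ equal panels and apply **(D1)** and the estimator separately to each. Let $\bar\Phi$ and $\widehat s^2$ be the mean and sample variance of the $N$ estimates. If $N\to\infty$ and $n\operatorname{Var}(\bar\Phi)$ is bounded away from zero, then*

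$$\sqrt N(\bar\Phi-\Phi)/\widehat s\Rightarrow\mathcal N(0,1).$$

*If $n/N\to\infty$, then $\bar\Phi$ satisfies (4.4).*

The variance condition holds whenever $\tau>0$.

# 5 Choosing annotators and annotation depths

## 5.1 An efficient adaptive study

Let $M=\lfloor\sqrt K\rfloor$, and suppose $M>\max(H+1,r)$. The following study requires no knowledge of the model. It respects the total budget but does not cap individual workloads.

1. Every annotator labels the same $M$ *anchor* documents from each stratum. Call a partition of the panel admissible if it keeps annotators with identical anchor responses together and every group has at least $n/M$ members. Call a rule admissible if it uses such a partition, has $T\le M$ and $|Z|\le M$, and is unbiased at the panel's group shares. Rules draw annotators from the named groups without replacement within a document, and independently across documents.

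2. For each stratum and admissible partition, have $\lceil\sqrt n\rceil$ pilot documents labeled by $M$ random members of every group. The empirical distribution of these responses gives estimates of $\mathbb E[T]$ and $\operatorname{Var}(Z)$ for every admissible rule.

3. In stratum $x$, choose an admissible rule whose estimates $\widehat T_x$ and $\widehat v_x$ have a product within $1/M$ of the infimum. Set budget shares $s_x\propto|a_x|(\widehat T_x\widehat v_x+1/M)^{1/2}$.

4. Apply that rule to $\lfloor\{1-(H+1)/M\}Bs_x/\widehat T_x\rfloor$ new documents. Report $\sum_xa_x\bar Z_x$, where $\bar Z_x$ is the average report in stratum $x$. If the budget runs out, report zero.

**Theorem 4** (Attaining the bound over all studies)**.** *Suppose **(M1)**–**(M3)** hold, and let $\mathcal R_K$ be the local risk of this study. For every model $P$,*

$$\lim_{K\to\infty}\{\mathcal R_K(P)-K\tau\}=V^\star.$$

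Together with Theorem 1, this identifies the best attainable precision up to an additive term that vanishes with $K$. We do not claim a rate, or uniformity in $P$, for this limit.

## 5.2 Coverage and depth

Among the designs of Theorem 1(b) with a given maximum depth, the bound is minimized by choosing $m_x$ to minimize $V_{x,m}$ and setting

$$K_x\propto|a_x|\sqrt{V_{x,m_x}}.$$

This allocation also covers pairwise measurements, for which Jiang (2026) leaves the allocation problem open.

To compare the two analyses, consider the mean response in one stratum. Write $\mu(W)=\mathbb E[Y\mid W]$ and define the interaction

$$\gamma(\theta,W)=\mathbb E[Y\mid\theta,W]-\mu(W)-\psi(\theta).$$

With the best constant prediction, the asymptotic variance in Jiang (2026) is $K\tau+v_m$, where

$$v_m=\operatorname{Var}(Y)-\tau+(m-1)\operatorname{Var}\{\mu(W)\}.$$

This is nondecreasing in $m$, which gives the rule of coverage before depth.

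**Proposition 1** (The value of depth)**.** *Consider the mean response in one stratum under **(M1)**–**(M3)**.*

*(a) We have $V_1=v_1$. For $m\ge2$, $V_m\le v_m$, with equality if and only if $\gamma=0$ almost surely.*

*(b) For every integer $m_0\ge1$ and every $A<\infty$, there is a binary-response model with $\tau=0$ in which $v_m$ is strictly increasing, but*

$$\min_{m\le m_0}V_m>A\,V_{2m_0}.$$

As an illustration, take two equal camps $c=\pm1$, two equally common document types $\sigma=\pm1$, and responses $\pm1$ with mean $\lambda c\sigma$, where $0<\lambda<1$. Then $\tau=0$ and $v_m=1$ at every depth. Weighting random pairs by their inverse variances gives $V_2\le1-\lambda^4$. Pairing opposite camps gives $V^\star\le1-\lambda^2$. At $\lambda=0.8$, these bounds are about $0.59$ and $0.36$.

# 6 Conclusion

Reusing annotators imposes a variance cost of $\tau/n$ that no design removes. It also reveals how those annotators respond. For a finite response scale and an unlimited stratified corpus, large workloads make this information asymptotically as useful as observing annotator types, with no model of their heterogeneity. Using it changes the estimator, the composition of teams, and the choice between coverage and depth. The exact bound at a fixed workload remains to be determined.

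# Appendix

Constants $C$ may change from line to line. We regard $\mathbb U$ as a convex body in its affine hull. To *refine* groupings means to follow an increasing sequence of them that generates the Borel sets of the type space, up to null sets.

## A Proof of the lower bounds

Fix a grouping and a stratum $x$, and let $G$ be the distribution of the profile $u$. Let $v$ be independent of $u$, with a fixed infinitely differentiable density supported in the interior of $\mathbb U$. For $\kappa\in(0,1)$, let $G^\kappa$ be the distribution of $(1-\kappa)u+\kappa v$. The *mean function* of a rule is the polynomial $u\mapsto\mathbb E_u[Z]$.

**Lemma 2** (A least favorable direction)**.** *There are finite signed measures $\Lambda^\kappa$ on $\mathbb U$, of total mass zero, such that $\Lambda^\kappa(f_p)\to\sqrt{V_x^\star}$ as $\kappa\to0$ and every rule with mean function $F$ satisfies*

$$\Lambda^\kappa(F)^2\le\mathbb E_{G^\kappa}[T]\,\mathbb E_{G^\kappa}[Z^2].\tag{A.1}$$

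*The same holds with $V_{x,m}$ in place of $V_x^\star$ if (A.1) is required only for random-team rules of depth $m$.*

*Proof.* For a polynomial $F$, let $\mathfrak p(F)$ be the infimum of $\{\mathbb E_G[T]\operatorname{Var}_G(Z)\}^{1/2}$ over rules with mean function $F$. It is finite because every monomial is the probability of a sequence of responses. It is absolutely homogeneous and vanishes on constants.

To see that it is subadditive, take two rules with expected costs $c_i$, means $\mu_i$, and variances $\sigma_i^2$ under $G$. Run rule $i$ with probability $\alpha_i$ and report $\mu_1+\mu_2+(Z_i-\mu_i)/\alpha_i$. The mean functions add. The product of cost and variance is $(\sum_i\alpha_ic_i)(\sum_i\sigma_i^2/\alpha_i)$, whose infimum over $\alpha$ is $(\sum_i\sigma_i\sqrt{c_i})^2$.

Thus $\mathfrak p$ is a seminorm with $\mathfrak p(f_p)\ge\sqrt{V_x^\star}$. The Hahn–Banach theorem gives a linear functional $\Lambda$ on polynomials with $|\Lambda|\le\mathfrak p$ and $\Lambda(f_p)=\sqrt{V_x^\star}$.

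We next bound the growth of $\Lambda$. Let $\widehat u$ be the empirical profile from $L$ responses per group, and put $\mathcal B_LF(u)=\mathbb E_u[F(\widehat u)]$. This operator preserves the space of polynomials of degree at most $N$. Markov's inequality on a convex body states that $\|\nabla F\|_\infty\le CN^2\|F\|_\infty$ on that space (Wilhelmsen, 1974). Applying it twice in a Taylor expansion gives

$$\|\mathcal B_LF-F\|_\infty\le CN^4L^{-1}\|F\|_\infty.$$

For $L=\lceil2CN^4\rceil$, a Neumann series therefore gives $F=\mathcal B_L\widetilde F$ with $\|\widetilde F\|_\infty\le2\|F\|_\infty$. The rule that reports $\widetilde F(\widehat u)$ shows that

$$|\Lambda(F)|\le CN^2\|F\|_\infty.\tag{A.2}$$

Define $\mathcal SF(u)=\mathbb E_v[F((1-\kappa)u+\kappa v)]$, a polynomial of no larger degree than $F$. On $\mathbb U$, it is the integral of $F$ against a smooth kernel. It therefore agrees there with a function on the whole affine space whose derivatives up to order three are at most $C_\kappa\|F\|_\infty$. Jackson's theorem on a cube containing $\mathbb U$ gives polynomials $F_i$ of degree at most $2^i$ with

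$$\|\mathcal SF-F_i\|_\infty\le C_\kappa8^{-i}\|F\|_\infty.$$

We may take $F_i=\mathcal SF$ once $2^i\ge\deg F$. Telescoping and (A.2) yield $|\Lambda(\mathcal SF)|\le C_\kappa\|F\|_\infty$. By the Riesz representation theorem, $\Lambda^\kappa=\Lambda\circ\mathcal S$ is a finite signed measure, and its mass is $\Lambda(1)=0$. Also, $\mathcal Sf_p\to f_p$ within a finite-dimensional space, so $\Lambda^\kappa(f_p)\to\Lambda(f_p)$.

Given a rule with mean function $F$, draw $v$ once and replace each response from group $c$, with probability $\kappa$, by a draw from $v_c$. The modified rule has mean function $\mathcal SF$. Its pair $(T,Z)$ has under $G$ the distribution that the original pair has under $G^\kappa$. Thus $|\Lambda|\le\mathfrak p$ gives (A.1).

For random-team rules, define $\mathfrak p$ using only those rules. It is a seminorm on their finite-dimensional space of mean functions, because reports on the same team can be added. The resulting $\Lambda$ extends to a finite signed measure by finite dimensionality. The modified rule above remains a random-team rule, so the same conclusions follow. □

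*Proof of Theorem 1.* Write the claimed bound as $K\tau+V$, and suppose it is positive. Fix a grouping and consider the coarse model in which members of group $c$ respond according to $u_c$. Its influence function is $\psi_c=\mathbb E[\psi(\theta)\mid c]$. Write $\tau_0=\sum_cp_c\psi_c^2$. By martingale convergence, refining the grouping brings this model arbitrarily close to $P$ and gives $\tau_0\to\tau$.

Take $G_x^\kappa$ and $\Lambda_x=\Lambda_x^\kappa$ from Lemma 2. Let $\bar\Lambda_x$ be $|\Lambda_x|$ normalized to a probability measure, chosen arbitrarily if $\Lambda_x=0$. Put $\beta_x=\operatorname{sgn}(a_x)\sqrt{V^\star}$ in part (a), and $\beta_x=(K/K_x)a_x\sqrt{V_{x,m_x}}$ in part (b). For $\eta\in(0,1)$ and $|t|\le t_0$, consider the group shares and profile distributions

$$p_c(t)=p_c(1+tK\psi_c),\qquad G_{x,t}=(1-\eta)G_x^\kappa+\eta\bar\Lambda_x+t\beta_x\Lambda_x.$$

For small $t_0$, these are probability distributions, $G_{x,t}\ge(1-\eta)G_x^\kappa$, and $d\Lambda_x/dG_{x,t}$ is bounded. Reveal every annotator's group to the researcher, which can only help.

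Index documents by stratum and order of drawing. Let $\mathcal L_j(u)$ be the product of the probabilities of the responses collected on document $j$. The score for $t$ is the score of the group memberships plus $\sum_jS_j$, where

$$S_j=\beta_x\Lambda_x(\mathcal L_j)/G_{x,t}(\mathcal L_j)$$

for document $j$ in stratum $x$.

Each $S_j$ is the posterior mean of $\beta_x\,d\Lambda_x/dG_{x,t}$ at that document's profile. Given the groups, it is therefore a bounded martingale as labels arrive, starting from zero. Each label changes only the martingale of a document chosen before that label is seen. Hence all the terms of the score are uncorrelated. The group memberships contribute information $nK^2\tau_0\{1+O(t_0)\}$.

For part (a), condition on the groups, the study's randomization, and all potential responses to other documents. The study then either ignores document $j$ or treats it by a deterministic rule. Let that rule report $Z=\Lambda_x(\mathcal L_j)/G_{x,t}(\mathcal L_j)$, with $0/0=0$. Its mean function $F$ satisfies $\Lambda_x(F)=\mathbb E_{G_{x,t}}[Z^2]$. Thus (A.1) and $G_{x,t}\ge(1-\eta)G_x^\kappa$ give

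$$\mathbb E_{G_{x,t}}[Z^2]\le(1-\eta)^{-2}\,\mathbb E_{G_{x,t}}[T].$$

Summing over documents gives $\sum_j\mathbb E[S_j^2]\le(1-\eta)^{-2}BV$.

For part (b), exogeneity makes the groups on each document independent with probabilities $p_c(t)$. The same calculation for a random-team rule gives $\mathbb E[S_j^2]\le\{1+O(t_0)\}(1-\eta)^{-2}\beta_x^2m_x$. There are $nK_x/m_x$ documents in stratum $x$, and $\sum_xnK_x\beta_x^2=BV$.

In both cases, the Fisher information is at most

$$I=B\{1+O(t_0)\}\{K\tau_0+(1-\eta)^{-2}V\}.$$

The target is $\Phi(t)=\sum_xa_xG_{x,t}(f_{p(t)})$. As $t_0$, $\eta$, and $\kappa$ tend to zero in that order, $D=\inf_{|t|\le t_0}\Phi'(t)$ tends to $K\tau_0+V$. The first term comes from the group shares and the second from $\sum_xa_x\beta_x\Lambda_x(f_p)$. The whole submodel also approaches the coarse model.

When $D>0$, the van Trees inequality (Gill and Levit, 1995) gives

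$$\sup_{|t|\le t_0}\mathbb E_t\big[\{\widehat\Phi-\Phi(t)\}^2\big]\ge\frac{D^2}{I+\pi^2/t_0^2}.$$

Multiply by $B$ and let $n\to\infty$. Then take the three limits above and refine the grouping. □

## B Proofs for random assignment

### B.1 The weighted projection

**Lemma 3** (Boundedness and stability)**.** *If $\omega$ and $\widehat\omega$ take values in $[\epsilon,|\mathcal Y|^m]$, then $\|Z[\omega]\|_\infty\le C$ and*

$$\mathbb E_R\big[\omega Z[\widehat\omega]^2\big]\le\mathbb E_R\big[\omega Z[\omega]^2\big]+C\,\mathbb E_R[(\widehat\omega-\omega)^2],$$

*where $C$ depends only on $m$, $|\mathcal Y|$, and $\epsilon$.*

*Proof.* The constraint is feasible because $\Pi\bar\ell=\bar\ell$. Write $Z=Z[\omega]$. It is characterized by feasibility and the condition that $\Gamma=\omega Z$ lies in the range of $\Pi$.

That range is the orthogonal sum of spaces $\mathcal H_S$ for $S\subseteq\{1,\dots,m\}$. Here $\mathcal H_S$ consists of the functions of $(\theta_S,y_S)$ that average to zero over $y_k$ for each $k\in S$. These spaces remain orthogonal conditional on any set of types. Write $\Gamma=\sum_A\Gamma_A$ accordingly, and let

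$$\|F\|_S=\operatorname*{ess\,sup}\ \mathbb E_R[F^2\mid\theta_S]^{1/2}.$$

We show by induction on $|S|$ that $\|\Gamma_A\|_S\le C$ for all $A\supseteq S$. Put $\Gamma^+=\sum_{A\supseteq S}\Gamma_A$ and $\Gamma^-=\Gamma-\Gamma^+$. Multiplying $\Gamma^+$ by a bounded function of $\theta_S$ keeps it in the range of $\Pi$. Hence $\mathbb E_R[(Z-\bar\ell)\Gamma^+\mid\theta_S]=0$. Substituting $Z=(\Gamma^++\Gamma^-)/\omega$ and applying Cauchy–Schwarz gives

$$\|\Gamma^+\|_S\le|\mathcal Y|^m\big(1+\epsilon^{-1}\|\Gamma^-\|_S\big).$$

If $S$ is empty, then $\Gamma^-=0$. Otherwise each component of $\Gamma^-$ has $\|\Gamma_A\|_S=\|\Gamma_A\|_{A\cap S}$ with $A\cap S\subsetneq S$, which is bounded by the induction hypothesis. Conditional orthogonality completes the induction. Taking $A=S$ and using finiteness of $\mathcal Y$ bounds each $\|\Gamma_S\|_\infty$, and hence $\|Z\|_\infty$.

Let $\Delta=Z[\widehat\omega]-Z$, so that $\Pi\Delta=0$. The two optimality conditions give

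$$\mathbb E_R[\widehat\omega\Delta^2]=\mathbb E_R[(\omega-\widehat\omega)Z\Delta],\qquad \mathbb E_R[\omega(Z+\Delta)^2]=\mathbb E_R[\omega Z^2]+\mathbb E_R[\omega\Delta^2].$$

The first identity implies $\|\Delta\|_2\le C\|\widehat\omega-\omega\|_2$. The second then gives the claim. □

*Proof of Lemma 1.* Take an unbiased random-team rule. Averaging its report over auxiliary randomization and over orderings of the team preserves unbiasedness and does not raise its variance. The function $\Pi(Z-\bar\ell)$ is then symmetric and orthogonal to $u^{\otimes m}$ for every profile $u$. Positive multiples of profiles contain an open subset of the group-level range of $\Pi_1$. By polarization, their tensor powers span the symmetric part of the group-level range of $\Pi$. Thus $\Pi Z=\bar\ell$.

Conversely, let $Z$ be bounded with $\Pi Z=\bar\ell$. Averaging over types within groups under $R$ commutes with $\Pi$, so by (4.1) it gives an unbiased random-team rule. As the grouping is refined, these averages converge to $Z$ in $L^2(R)$. Their variances converge because $q$ is bounded. This proves the first claim. The others follow from $q\le q\vee\epsilon\le q+\epsilon$ and the boundedness in Lemma 3. □

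### B.2 Variance and inference

**Lemma 4** (One round)**.** *Condition on the panel. Let $F$ be a fixed function of a team and its responses, and let $\bar F$ be its average over one round. Then $\operatorname{Var}(\bar F)\le\operatorname{Var}(F)/(n/m-1)$, and $\bar F-\mathbb E[F]$ is sub-Gaussian with variance parameter $C\|F\|_\infty^2/n$.*

*Proof.* The variance bound is that of Owen (1997). Put $n_0=n/m$. Two teams have distinct members in every pool, chosen independently across pools. An ANOVA component of order $s\ge1$ of $\mathbb E[F\mid\text{team}]$ therefore has correlation $\{-1/(n_0-1)\}^s$ across teams. Different components are uncorrelated, and the residual $F-\mathbb E[F\mid\text{team}]$ is uncorrelated across teams. Hence $\operatorname{Var}(\bar F)\le n_0^{-1}\{1+1/(n_0-1)\}\operatorname{Var}(F)$.

For the second claim, reveal the teams and their responses one at a time. Changing the current team can be offset by swaps affecting at most $m$ later teams. The Doob martingale of $n_0\bar F$ thus has increments at most $2(m+1)\|F\|_\infty$. Azuma's inequality applies. □

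*Proof of Theorem 2.* Fix a stratum, and put $\omega=q\vee\epsilon$ and $\Phi_{n,x}=\mathbb E_{R_n}[q\bar\ell]$. By (4.1), every round average has mean $\Phi_{n,x}$ given the panel and the earlier rounds. Since $\mathbb E[\Phi_{n,x}]=\Phi_x$, the estimator is unbiased.

*Learning error.* Condition on the panel. Comparing the criterion (4.3) at $\widehat q_t$ and $q$ gives

$$\mathbb E_{R_n}[(\widehat q_t-q)^2]\le2(\mathbb P_t-\mathbb E)(\widehat q_t-q)\le4\max_{\mathbf y\in\mathcal Y^n}|(\mathbb P_t-\mathbb E)q_{\mathbf y}|.$$

Rounds are independent, so Lemma 4 makes each term in the maximum sub-Gaussian with variance parameter $C/(nt)$. The expected maximum is at most

$$C\{n\log|\mathcal Y|/(nt)\}^{1/2}\le Ct^{-1/2}.$$

For the semidefinite version, Grothendieck's inequality bounds the supremum of a bilinear form over vectors of norm at most one by a universal constant times its maximum over signs. There are $2^{n|\mathcal Y|}$ sign choices, so the same estimate holds.

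*From the panel to the population.* Let $Z$ be the population minimizer for $\omega$. On the panel, $Z'=Z+(\Pi-\Pi_n)Z$ satisfies $\Pi_nZ'=\bar\ell$. Expand $\Pi-\Pi_n$ by changing one factor at a time. Each term is a centered average over one pool of a bounded function that depends only on the other pools. Its second moment is therefore at most $C/n$. Since a team drawn from the panel has independent types,

$$\mathbb E\big[\mathbb E_{R_n}[\omega Z'^2]\big]\le\mathbb E_R[\omega Z^2]+Cn^{-1/2}.$$

*Combining the terms.* Given the panel and the earlier rounds, the report $\widehat Z_t=Z[\widehat q_{t-1}\vee\epsilon]$ has variance at most $\mathbb E_{R_n}[\omega\widehat Z_t^2]-\Phi_{n,x}^2$. Apply Lemma 3, the two preceding bounds, and $\mathbb E[\Phi_{n,x}^2]\ge\Phi_x^2$. The expectation of this variance is at most

$$V_{x,m}^\epsilon/m+Ct^{-1/2}+Cn^{-1/2}.$$

The round errors are martingale differences. Lemma 4 and $\sum_{t\le K_x}t^{-1/2}\le2\sqrt{K_x}$ therefore give

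$$nK_x\,\mathbb E[(\widehat\Phi_x-\Phi_{n,x})^2]\le V_{x,m}^\epsilon+CK_x^{-1/2}+Cn^{-1/2}.$$

These errors are uncorrelated across strata and with every function of the panel.

The Hoeffding decomposition of $\sum_xa_x\Phi_{n,x}-\Phi$ has linear part $n^{-1}\sum_i\psi(\theta_i)$. Its remainder has variance $O(n^{-2})$ and vanishes when $r=1$. Adding the variances proves the finite-sample bound.

For (4.4), it remains to check continuity of that bound in the model. Suppose $P'$ is within $\delta$ of $P$. Then $\tau$ and $\Phi_x$ change by $O(\delta)$. Pose both projection problems on the space of coupled types. Their values are unchanged, because each original minimizer still satisfies the constraint and the optimality condition. On that space $\mathbb E_R|q-q'|\le C\delta$. Using each bounded minimizer in the other problem shows that $V_{x,m}^\epsilon$ changes by $O(\delta)$. □

*Proof of Corollary 1.* The $N$ estimates are i.i.d. and unbiased. By Lemmas 3 and 4, each round error has fourth moment $O((N/n)^2)$. The panel term obeys the same bound by bounded differences. Each estimate has variance at least a constant times $N/n$, so the standardized fourth moments are bounded. Lyapunov's theorem and consistency of the sample variance give the limit. For the last claim, apply Theorem 2 to panels of size $n/N$. □

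## C Sharpness of the remainder

*Proof of Theorem 3.* Let $d=\lceil\sqrt K\rceil$. Give each annotator a uniform vector $\theta\in\{-1,1\}^d$, and each document a uniform pair $(k,\sigma)\in\{1,\dots,d\}\times\{-1,1\}$. Under $P_t$, for $|t|\le1/4$, the response has mean $t+\sigma\theta_k/2$. Then $\Phi=t$ and $\tau=0$. We take $P=P_0$.

For document $j$ with annotators $i,i'$, let $s_j$ and $\xi_j$ be the sum and product of its labels, and put $\rho_j=\langle\theta_i,\theta_{i'}\rangle/(4d)$. Given the types, its labels have probability

$$\tfrac14\{1+ts_j+(\rho_j+t^2)\xi_j\}.$$

*The benchmark.* Let $A=\mathbb E[(1+\rho_j)^{-1}]$. Symmetry gives $A=\mathbb E[(1-\rho_j^2)^{-1}]\ge1+1/(16d)$. The weight $\{A(1+\rho_j)\}^{-1}$ has mean one given either annotator. Multiplying $s_j/2$ by it gives an unbiased random-team rule with variance $1/(2A)$. Thus

$$V_2\le\frac1A\le1-\frac1{33\sqrt K}.$$

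It suffices to prove $\mathcal R(P_0)\ge1$. We condition on the allocation, and all expectations below are under $P_0$.

*The pair correlations cannot be predicted.* Put $\chi_j=\mathbf 1\{\xi_j=1\}$ and $\zeta_j=\rho_j/(1+\rho_j)$. Suppose the radius-$L$ neighborhood of edge $j$ is a tree and edge $l$ lies outside it. Fix a coordinate $k$. Reveal $\xi_{-j}$, all other coordinates of all types, and coordinate $k$ of every type at distance at least $L$ from $j$.

Removing edge $j$ leaves two trees. Given their edge labels and the other coordinates, the signs in coordinate $k$ form independent symmetric Markov chains on these trees. Their edge correlations are at most $1/(3d)$ in absolute value. The revealed variables outside the trees add no information beyond the boundary signs.

Mutual information with the root is subadditive over conditionally independent branches, and an edge of correlation $b$ contracts it by the factor $b^2$ (Evans et al., 2000). The information between a root and its boundary is therefore at most $\{K/(9d^2)\}^L\log2$. By Pinsker's inequality, the conditional mean of $\theta_{ik}\theta_{i'k}$ has second moment at most $2\cdot9^{-L}$.

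Since $\zeta_l$ is bounded and has been revealed, averaging over $k$ gives

$$\mathbb E\big[\mathbb E[\rho_j\zeta_l\mid\xi_{-j}]^2\big]\le C9^{-L}.$$

When $\chi_j=1$, Bayes' rule gives $|\mathbb E[\zeta_j\zeta_l\mid\xi]|\le\frac43|\mathbb E[\rho_j\zeta_l\mid\xi_{-j}]|$.

Let primes refer to a second, conditionally independent draw of the types given $\xi$. Letting $n\to\infty$ and then $L\to\infty$ shows that

$$\mathbb E\Big[\Big(\frac1B\sum_j\chi_j\zeta_j\zeta_j'\Big)^2\Big]=\frac1{B^2}\sum_{j,l}\mathbb E\big[\chi_j\chi_l\,\mathbb E[\zeta_j\zeta_l\mid\xi]^2\big]\longrightarrow0.\tag{C.1}$$

*Local asymptotic normality.* Given the types and $\xi$, the $s_j$ equal $2\chi_j$ times independent fair signs. For $t=z/\sqrt B$ with fixed $z$, the likelihood ratio of $P_t$ to $P_0$ is

$$\mathcal L=\mathbb E\Big[\prod_j\Big(1+\frac{ts_j+t^2\xi_j}{1+\rho_j\xi_j}\Big)\,\Big|\,s,\xi\Big].$$

Compare it with $\widetilde{\mathcal L}=\prod_j(1+ts_j)$. Averaging over the signs gives

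$$\mathbb E[\mathcal L^2]=\mathbb E\prod_j\Big[1+t^2\Big\{\frac{4\chi_j}{(1+\rho_j)(1+\rho_j')}+\frac{\xi_j}{1+\rho_j\xi_j}+\frac{\xi_j}{1+\rho_j'\xi_j}\Big\}+O(t^4)\Big].$$

Each document shares an annotator with at most $2K$ others. Hence, over the $B/2$ documents, the averages of $\chi_j$, $\chi_j/(1+\rho_j)$, and $\xi_j/(1+\rho_j\xi_j)$ converge in probability to $1/2$, $1/2$, and $0$. The same holds with primes. Also,

$$\frac1{(1+\rho_j)(1+\rho_j')}=\frac1{1+\rho_j}+\frac1{1+\rho_j'}-1+\zeta_j\zeta_j'.$$

By (C.1) and bounded convergence, $\mathbb E[\mathcal L^2]\to e^{z^2}$. The same three averages show that $\mathbb E[\mathcal L\widetilde{\mathcal L}]$ and $\mathbb E[\widetilde{\mathcal L}^2]$ have this limit. Thus $\mathcal L-\widetilde{\mathcal L}\to0$ in $L^2$, and

$$\log\mathcal L=\frac z{\sqrt B}\sum_js_j-\frac{z^2}2+o_p(1),\qquad \frac1{\sqrt B}\sum_js_j\Rightarrow\mathcal N(0,1).$$

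The family is locally asymptotically normal with unit information. The local asymptotic minimax theorem bounds the normalized squared-error risk of every estimator below by the inverse information (van der Vaart, 1998, Chapters 8–9). Hence $\mathcal R(P_0)\ge1$. □

## D Proofs for the design results

*Proof of Theorem 4.* By Theorem 1, only the upper bound is needed.

*Risk at a fixed workload.* Fix $K$. The bounds in this step are uniform over models. Condition on the panel's types, the anchors, and the anchor responses. Let $w_x$ be the infimum of the conditional product $\mathbb E[T]\operatorname{Var}(Z)$ over admissible rules in stratum $x$. Reporting $\ell$ on $r$ random annotators is admissible, so $w_x\le r$.

There are boundedly many admissible partitions, and each pilot response array has boundedly many values. By Hoeffding's inequality, all their distributions are estimated within $n^{-1/8}$ in total variation, except with probability $O(n^{-2})$. Since $T$ and $Z$ are bounded, the costs and variances of all admissible rules are then estimated within $Cn^{-1/8}$.

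The anchors use at most $HB/M$ labels, and the pilots use $O(\sqrt n)$. Another application of Hoeffding's inequality shows that the budget runs out with probability $O(n^{-2})$. The estimator is bounded, so these exceptional events contribute $o(1/B)$ to its risk.

Let $\widetilde\Phi_{n,x}$ be the value of $\Phi_x$ when the reference population is the panel's empirical distribution. An admissible rule would have conditional mean $\widetilde\Phi_{n,x}$ if annotators were drawn with replacement and responded afresh. Drawing without replacement changes this by $O(1/n)$. The Hoeffding decomposition gives

$$\mathbb E\Big[\Big(\sum_xa_x\widetilde\Phi_{n,x}-\Phi\Big)^2\Big]=\frac\tau n+o(n^{-1}).$$

Reports on new documents are conditionally independent. Adding their variances at the chosen sample sizes gives

$$B\,\mathbb E[(\widehat\Phi-\Phi)^2]\le K\tau+\frac{\mathbb E\big[\big(\sum_x|a_x|\sqrt{w_x+2/M}\big)^2\big]}{1-(H+1)/M}+o(1).\tag{D.1}$$

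*The anchors reveal any fixed grouping.* Fix $P$, a stratum $x$, and $\eta>0$. Choose a grouping $c(\theta)$ with shares $p$ and an unbiased rule with $\mathbb E_x[T]\operatorname{Var}_x(Z)<V_x^\star+\eta$. Limits below are taken as $n\to\infty$, then $\delta\to0$, then $M\to\infty$, uniformly over $P'$ within $\delta$ of $P$.

An infinite sequence of documents and responses from each stratum determines an annotator's type almost surely, by the strong law of large numbers. Martingale convergence therefore gives classifiers of $c(\theta)$, based on the $HM$ anchors and the annotator's responses to them, with error probability $e_M\to0$ under $P$. These classifiers are used only in the proof.

Under $P'$, apply the classifier to the coupled $P$-anchors and the observed responses. Its error probability is at most $e_M+HM\delta$. Given the anchors, it depends only on the annotator's response pattern. The misclassified share of the panel tends to zero in probability. The resulting partition thus has shares $\widehat p\to p$ in probability and is admissible with probability tending to one.

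Run the chosen rule on this partition. Its conditional distribution of $(T,Z)$ converges in probability to its distribution under $P$. To see this, first use the true groups and the coupled $P$-responses, where the claim follows from the law of large numbers for $U$-statistics. Passing to the estimated groups changes the distribution by at most a constant times the misclassified share. Passing to the $P'$-responses changes it by $O(\delta)$ in expectation.

The rule is unbiased for $f_p$, whereas admissibility requires $f_{\widehat p}$. Put $\alpha=\|\widehat p-p\|_1$. From $r$ responses $Y_{c,1},\dots,Y_{c,r}$ in each group, form

$$Z'=\sum_{c_1,\dots,c_r}\Big(\prod_k\widehat p_{c_k}-\prod_kp_{c_k}\Big)\ell(Y_{c_1,1},\dots,Y_{c_r,r}).$$

This has mean function $f_{\widehat p}-f_p$ and satisfies $|Z'|\le r\alpha$. If $0<\alpha<1/2$, report $Z'/\alpha$ with probability $\alpha$, and otherwise run the original rule and report $Z/(1-\alpha)$.

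The modified rule is unbiased for $f_{\widehat p}$. Its depth and report are bounded independently of $M$, and its cost and variance differ from the original ones by $O(\alpha)$. Hence $w_x\le V_x^\star+2\eta$ with probability tending to one. Since $w_x\le r$, $\eta$ is arbitrary, and $\tau$ is continuous in the model, (D.1) proves the theorem. □

*Proof of Proposition 1.* For part (a), let $\bar Y$ be the team's average response and put $Z_0=\bar Y-m^{-1}\sum_k\psi(\theta_k)$. Then $\Pi Z_0=\bar\ell$ and $m\operatorname{Var}(Z_0)=v_m$. By Lemma 1, $V_m\le v_m$, with equality exactly when $Z_0$ is uncorrelated with all bounded functions in the kernel of $\Pi$.

That kernel is spanned by functions $\Delta$ that, for some $k$, do not involve $y_k$ and average to zero over $\theta_k$. For such a function,

$$\operatorname{Cov}(Z_0,\Delta)=m^{-1}\mathbb E[\gamma(\theta_k,W)\Delta].$$

This vanishes if $m=1$ or $\gamma=0$. Otherwise, let

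$$g(\theta_1,\theta_2)=\mathbb E_W[\gamma(\theta_1,W)\gamma(\theta_2,W)].$$

This is the kernel of a nonzero covariance operator, and it is centered in each argument. Taking $\Delta=g(\theta_1,\theta_2)Y_2$ gives covariance $m^{-1}\mathbb E[g^2]>0$.

For part (b), take $d=2m_0$ equal camps whose members respond deterministically with $\pm1$. With probability $1-\eta$, a document gives $+1$ to a uniformly chosen half of the camps and $-1$ to the rest. With probability $\eta>0$, it gives all camps the same uniformly chosen sign. Then $\Phi=\tau=0$ and $v_m=1+(m-1)\eta$.

Suppose $m\le m_0$ and $\Pi Z=\bar\ell$. By (4.1), $Z$ evaluated at all-positive responses has mean one over teams. For every team, those responses have probability at least $(1-\eta)/\binom d{m_0}$. Jensen's inequality gives

$$V_m\ge(1-\eta)\Big/\binom d{m_0}.$$

At depth $d$, a team contains every camp with probability $\pi_d=d!/d^d$, even conditional on any one member. Report $\bar Y/\pi_d$ for such teams and zero otherwise. This rule is unbiased and has variance $\eta/\pi_d$. Thus $V_d\le d\eta/\pi_d$, and taking $\eta$ small proves the claim. □
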